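# When the Visible Hull Is Enough: The Value of Complete-Pool Scoring under Independent Energies

Claude

*Autonomous unpublished manuscript*

## Abstract

In convex-hull search, a candidate's stability depends on unqueried competitors, which suggests that a good acquisition rule must take them into account. We examine this for independent energies, exact observations and equal query costs. A policy is *local* if it scores each candidate using only that candidate's own data and the query history. When the goal is to query every stable candidate, we construct a local rule, with no lookahead, whose expected number of queries is at most 128 times the Bayes optimum. This holds for all marginal laws, any number of elements and any hull tolerance. Greedy ranking by complete-pool membership probability instead has worst-case factor $\Theta(\sqrt m)$ on pools of size $m$. Once a small fraction of the stable candidates may be missed, no local policy has a constant-factor guarantee. For every $\eta>0$, infinitely many $B$, and every local policy, there is a binary system where, in expectation, at most $(1+\eta)B$ candidates are stable and $B$ well-chosen queries find $(1-\eta)B$ of them, but the local policy needs $\Omega_\eta(B^{3/2})$ queries to find $\eta B$.

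## 1 Introduction

Acquisition functions usually score candidates one at a time. Stability screening appears to require more, since a structure can be displaced from the convex hull by a competitor that has never been evaluated. Anonymous (2027) formalizes this as active search with pool-dependent utility and derives the one-step Bayes rule, Delta-Hull. The main empirical finding there is that scoring against the completed pool, in place of the history-visible hull, matters more than any other design choice tested.

One control in that study raises a question. Its Table A.6 gives budget-curve areas of 6.244 for Local-Hull Probability and 12.861 for Delta-Hull. Target Margin reaches 12.515, closing about 95% of the gap, although it also uses only the visible hull. How much can complete-pool scoring gain over the *best* rule that ignores unqueried competitors?

We prove three results for independent energies, exact observations and equal costs. First, if every stable candidate must be found, the gain is at most a constant factor in queries, even against unlimited planning. The rule that achieves this is Target Margin with the mean replaced by a moving quantile, together with a simple fallback. Second, Delta-Hull itself loses a worst-case factor of $\Theta(\sqrt m)$ on that task. Third, we prove lower bounds against all local policies, including randomized ones, for the budgeted utility of Anonymous (2027). They can need polynomially more queries than the optimum even when the optimum finds 99% of the stable set in expectation.

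## 2 Local Policies under Pool-Dependent Utility

### 2.1 Finite-pool model and scope

The pool $C$ has $m$ candidates. Candidate $x$ has a composition $c_x$ in a simplex and an energy $E_x$ with known distribution function $F_x$. **The energies are independent throughout.** Their laws are otherwise arbitrary. A query has unit cost and reveals one energy.

A finite set of known reference phases includes the pure elements. For $S\subseteq C$, let $L_S$ be the lower convex envelope of the references and the points $(c_x,E_x)$, $x\in S$. With tolerance $\tau\ge0$, the stable set is
$$C^\star=\{x\in C: E_x\le L_C(c_x)+\tau\}.$$

Let $S_t$ be the set of the first $t$ queries of a policy $\pi$, with $S_t=C$ for $t\ge m$. Its terminal utility at budget $B$ is $T(S_B)=|S_B\cap C^\star|$, and $V_B^\star$ denotes the optimal expected utility. Its **recovery time** is the budget at which utility reaches its ceiling:
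$$N^\pi=\min\{t\ge0:C^\star\subseteq S_t\}.$$
Like the terminal labels, this time need not be observable. When two policies are compared, they run on the same energies with independent random seeds.

### 2.2 Local and complete-pool scores

A policy is **local** if, before each query, it chooses a function $s_t$ and queries the remaining candidate that maximizes $s_t(\mathrm{id}(x),c_x,F_x)$. Ties go to the smallest identifier. The function may depend on the references, on a random seed, and on all data of the queried candidates. It may not depend on the data of unqueried candidates.

Local-Hull Probability is local, with score
$$r_S(x)=F_x\big(L_S(c_x)+\tau\big).$$
This quantity can only decrease as $S$ grows. Target Margin is also local, as are expected improvement below the visible hull and margins computed from independently sampled energies. Delta-Hull, which maximizes $\Pr(x\in C^\star\mid h)$ at history $h$, is not local.

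### 2.3 The Quantile Margin rule

Write $z_x(a)=\inf\{e:F_x(e)\ge a\}$. At step $t\ge1$, with queried set $S=S_{t-1}$, put
$$a_t=\frac2{t+2},\qquad g_t(x)=L_S(c_x)+\tau-z_x(a_t).$$
Then $g_t(x)\ge0$ exactly when $r_S(x)\ge a_t$. **Quantile Margin** is the local policy with score
$$s_t(x)=\begin{cases}g_t(x),&g_t(x)\ge0,\\ r_S(x)-1,&g_t(x)<0.\end{cases}$$
It picks the candidate whose optimistic energy lies furthest below $L_S+\tau$. If no optimistic energy reaches that level, it uses Local-Hull Probability. It needs neither posterior samples nor knowledge of the budget. We write $N$ for its recovery time.

## 3 Conditions for Complete-Pool Value

**Complete recovery by a local rule.** Represent the energies as $E_x=z_x(U_x)$, with independent $U_x$ uniform on $(0,1)$. The next lemma relates a choice made against the visible hull to the completed hull.

**Lemma 1 (Visible margins reach the completed hull).** *Suppose that before step $t$ some stable candidate is unqueried, and every unqueried stable candidate $y$ has $U_y\ge a_t$. Then the choice $x_t$ of Quantile Margin satisfies $r_C(x_t)\ge a_t$.*

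**Theorem 1 (Constant-factor recovery).** *For every instance with independent energies and every policy $\sigma$, local or not:*

*(a) For all integers $B,n\ge1$,*
$$\Pr(N^\sigma\le B,\ N>n)\le 6B/n.$$

*(b) $\mathbb E N\le128\,\mathbb E N^\sigma$. More generally, $\mathbb E N^k\le4\cdot2^{k(k+4)}\,\mathbb E (N^\sigma)^k$ for every integer $k\ge1$.*

*The order $B/n$ in (a) is optimal. For $B\le n$, there are an instance and a policy $\sigma$ for which the probability is $B/(4n)$, whichever policy replaces Quantile Margin.*

**Proof intuition.** A competitor that finishes in $B$ queries is unlikely to have seen a quantile much below $1/B$. After $O(B)$ steps, Lemma 1 therefore applies at every step. Each further query identifies a candidate with probability about $2/t$ or more of reaching the final hull. The competitor skipped all but $B$ of these candidates, and it succeeded only if every skipped one was unstable. That event becomes unlikely as they accumulate.

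**The cost of greedy complete-pool scoring.** Let $N^\Delta$ be the recovery time of Delta-Hull with exact probabilities.

**Theorem 2 (Delta-Hull loses a square-root factor).** *For independent energies and every policy $\sigma$,*
$$\mathbb E N^\Delta\le\sqrt{8m}\;\mathbb E N^\sigma.$$
*For every integer $M\ge3$, there is a binary instance with independent energies and $m=M^2+M$ on which $\mathbb E N^\Delta\ge(M/3)\inf_\sigma\mathbb E N^\sigma$.*

*There are also binary instances with independent energies and arbitrarily large budgets $B$ on which the expected terminal utility of Quantile Margin is $\Omega(B)$ and that of Delta-Hull is $O(\sqrt B)$.*

In these instances, a few individually unlikely candidates decide the fate of a much larger group. Delta-Hull works through the large group first.

**Partial recovery.** The proof of Theorem 1 uses the fact that the competitor leaves no stable candidate behind. The next result shows that this is essential.

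**Theorem 3 (Lower bounds for every local policy).** *The following hold for binary systems with independent energies, elemental references only, and $\tau=0$.*

*(a) Given $B,n\ge1$, $\varepsilon>0$ and a local policy, there is an instance on which Delta-Hull has utility $B$ after $B$ queries, while the local policy has expected utility at most $\varepsilon$ after $n$ queries.*

*(b) For every $\eta\in(0,1)$, there are $\kappa>0$ and infinitely many $B$ such that every local policy has an instance with*
$$\mathbb E|C^\star|\le(1+\eta)B,\qquad V_B^\star\ge(1-\eta)B,$$
*on which its expected utility after $n\le\kappa B^{3/2}$ queries is at most $\eta B$.*

**Proof intuition.** Each group of targets comes with a competitor that may or may not cover it. The positions of the targets and of the competitor are each uninformative when viewed alone, so a local score cannot single out uncovered groups. Part (b) places these groups behind rarely open barriers, which keeps the hull small. A policy that reads the whole pool knows which barriers are worth testing.

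## 4 Policies and Controls

Quantile Margin combines a margin with a tail probability. The controls of Anonymous (2027) use these ingredients separately, and each has the worst possible guarantee.

**Proposition 1.** *With independent energies and $m\ge2$, the worst-case value of $\mathbb E N^\pi/\inf_\sigma\mathbb E N^\sigma$ is exactly $m$ for each of Local-Hull Probability, Target Margin and Complete-Pool Mean Margin.*

| Policy | Uses unqueried competitors | Worst-case factor in expected recovery time |
|---|---|---|
| Local-Hull Probability | no | $m$ |
| Target Margin | no | $m$ |
| Complete-Pool Mean Margin | yes | $m$ |
| Delta-Hull | yes | $\Theta(\sqrt m)$ |
| Quantile Margin | no | at most $128$ |

## 5 Related work

Garnett et al. (2012) show that limited lookahead can be arbitrarily poor in active search, and Jiang et al. (2017) prove a lower bound for policies making polynomially many posterior evaluations. Both use correlated labels. Proposition 3 of Anonymous (2027) defeats Delta-Hull using correlated energies. We borrow from these constructions the ideas of slightly more attractive decoys and hidden groups of targets. Our instances have independent energies, and Theorem 3 places no limit on computation. Novick et al. (2024) and Wen et al. (2024) design acquisition functions for hull search and evaluate them empirically.

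The closest approximation results concern certified answers. Querying by left endpoint is optimal for certifying the minimum value of interval-valued data (Kahan, 1991). Bruce et al. (2005) give competitive strategies for certifying planar hulls. Al-Thani & Nagarajan (2025) obtain a 4-approximation for certifying an approximate minimum of independent bounded variables at unit costs. They interleave the left-endpoint rule with a probability rule, and the two branches of Quantile Margin play similar roles. Certification is a different objective: with nondegenerate independent Gaussian energies it requires every query, even when the recovery time is typically small. We know of no earlier constant-factor guarantee for hull recovery time.

Several ingredients are classical. Optimal search by one index per alternative goes back to Weitzman (1979), and quantiles of order $1/t$ are used in Bayes-UCB (Kaufmann et al., 2012). Lemma 1 adapts the furthest-point idea of Quickhull (Barber et al., 1996). Summing a recursion between tail probabilities is standard in minimum-latency analysis (Im et al., 2016). The deletion argument in Lemma 4 is in the spirit of the sampling lemma of Gärtner & Welzl (2001).

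## 6 Conclusion

With independent energies, the value of complete-pool scoring depends on whether misses are allowed. For complete recovery, a quantile margin against the visible hull is within a constant factor of optimal and can beat Delta-Hull polynomially. When even a small fraction of the hull may be missed, every local policy can fall polynomially behind the optimum.

We have not optimized the constant 128 or shown that the exponent $3/2$ is tight. The theorems do not cover the correlated posterior used on MatPES, and we report no experiments. They suggest Quantile Margin as a stronger history-visible control for such studies.

## A Proofs

### A.1 Preliminaries

For the analysis, a history includes the random seeds and the variables $U_x$ of the queried candidates. Given a history, the remaining $U_x$ are independent and uniform. This also holds for the joint history obtained by running one policy for a fixed number of steps and then another from scratch, with repeated queries returning the stored energy.

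Every vertex of $L_C$ is a reference or a stable candidate. Hence $C^\star\subseteq S$ implies $L_S=L_C$. Since always $L_C\le L_S$, we have $C^\star\subseteq S$ exactly when $E_x>L_S(c_x)+\tau$ for all $x\notin S$. For a history $h$ with queried set $S$, this gives
$$\Pr(C^\star\subseteq S\mid h)=\Pi_S:=\prod_{x\notin S}\big(1-r_S(x)\big).\tag{1}$$

We also use the following implication, for $g\ge0$:
$$E_y\ge L_S(c_y)+\tau-g\ \text{ for all }y\in C^\star\setminus S\quad\Longrightarrow\quad L_S-g\le L_C.\tag{2}$$
Indeed, $L_S-g$ is convex and lies on or below every reference and every stable candidate.

*Proof of Lemma 1.* Let $S=S_{t-1}$. Every $y\in C^\star\setminus S$ satisfies
$$z_y(a_t)\le E_y\le L_S(c_y)+\tau,$$
so $g_t(y)\ge0$. Such a $y$ exists, so $x_t$ maximizes $g_t$, with value $g\ge0$. Consequently, every such $y$ has $E_y\ge z_y(a_t)\ge L_S(c_y)+\tau-g$. By (2),
$$z_{x_t}(a_t)=L_S(c_{x_t})+\tau-g\le L_C(c_{x_t})+\tau.$$
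This is equivalent to $r_C(x_t)\ge a_t$. □

### A.2 Proof of Theorem 1

*Part (a).* Let $P$ be the set of the first $B$ queries of $\sigma$, and let $u=\min_{x\in P}U_x$. Let $t_0$ be the number of integers $t\ge1$ with $a_t>u$, so that $t_0+2\le2/u$. Put $X=(2/u+B)/n$.

Suppose $N^\sigma\le B$ and $N>n$. Then $C^\star\subseteq P$ and $L_C=L_P$. Lemma 1 gives $r_P(x_t)\ge a_t$ for $t_0<t\le n$. At most $B$ of these queries lie in $P$, so the $j$th one outside $P$ occurs by time $t_0+B+j$. If $t_0+B<n$, it follows that
$$\Pi_P\le\prod_{t=t_0+B+1}^n\frac t{t+2}=\frac{(t_0+B+1)(t_0+B+2)}{(n+1)(n+2)}\le X^2.$$
Otherwise $X\ge1$. In both cases $\Pi_P\le\min\{1,X^2\}$.

This last condition is determined by the history of $\sigma$. Conditioning on that history and using (1),
$$\Pr(N^\sigma\le B,\ N>n)\le\mathbb E\min\{1,X^2\}=\int_0^1 2v\Pr(X>v)\,dv.$$
We have $\Pr(X>v)\le3B/(vn)$. This is trivial if $vn\le3B$. Otherwise $X>v$ forces $u<3/(vn)$, and a union bound over the $B$ queries applies. The integral is therefore at most $6B/n$.

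*Part (b).* We first prove that for integers $B\ge1$ and $s\ge6B$,
$$\Pr(N>2s)\le2\Pr(N^\sigma>B)+\frac{4B}s\Pr(N>s).\tag{3}$$
Assume $2s<m$, since otherwise the left side is zero. Let $h$ be the history of Quantile Margin after $s$ queries, $S=S_s$, and $w=\Pr(N>s\mid h)=1-\Pi_S$. Let $\mathcal E=\{N>2s,\ N^\sigma\le B\}$.

**Histories with $w\le1/2$.** Here
$$\sum_{x\notin S}r_S(x)\le-\ln(1-w)\le\min\{2w,\ln2\}.$$
Let $\rho=\max_{x\notin S_{2s}}r_{S_{2s}}(x)$. At each step $t\in(s,2s]$, a candidate with $r_{S_{t-1}}\ge\rho$ was available. By the definition of the rule,
$$r_S(x_t)\ge r_{S_{t-1}}(x_t)\ge\min\{a_t,\rho\}\ge\min\{1/(s+1),\rho\}.$$
Summing over these steps gives $\min\{s/(s+1),s\rho\}\le\min\{2w,\ln2\}$. Since $s/(s+1)>\ln2$, we get $\rho\le2w/s$.

On $\mathcal E$, one of the first $B$ queries of $\sigma$ is a stable candidate $x\notin S_{2s}$, and such a candidate has $U_x\le\rho$. Given the history at time $2s$, this has probability at most $B\rho$. Hence $\Pr(\mathcal E\mid h)\le2Bw/s$.

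**Histories with $w>1/2$.** Let $\mathcal A$ be the event that one of the first $B$ queries of $\sigma$ is an $x\notin S$ with $U_x<2/s$. Then
$$\Pr(\mathcal A\mid h)\le2B/s\le4Bw/s.$$
Let $P$ now be the union of $S$ and those $B$ queries. On $\mathcal E\setminus\mathcal A$ we have $C^\star\subseteq P$, and Lemma 1 applies at every $t\in(s,2s]$. Thus at least $s-B$ candidates outside $P$ have $r_P\ge1/(s+1)$, and
$$\Pi_P\le e^{-(s-B)/(s+1)}\le e^{-5/7}<1/2.$$
Applying (1) to the joint history,
$$\Pr(\mathcal E\setminus\mathcal A)\le\mathbb E\big[\Pi_P\mathbf 1\{\Pi_P\le\tfrac12\}\big]\le\mathbb E[1-\Pi_P]\le\Pr(N^\sigma>B).$$

The two cases give $\Pr(\mathcal E)\le(4B/s)\,\mathbb Ew+\Pr(N^\sigma>B)$, which proves (3).

Now take $c=2^{k+3}$ and $s=cB$. Then
$$\Pr(N>2cB)\le2\Pr(N^\sigma>B)+(4/c)\Pr(N>cB).$$
This also holds for $B=0$, because $N>0$ exactly when $N^\sigma>0$. Multiply by $(B+1)^k-B^k$ and sum over $B\ge0$. Since $\lceil N/c\rceil\le2\lceil N/(2c)\rceil$, we obtain
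$$\mathbb E\lceil N/(2c)\rceil^k\le2\,\mathbb E(N^\sigma)^k+\tfrac12\,\mathbb E\lceil N/(2c)\rceil^k.$$
All terms are finite, so $\mathbb EN^k\le4(2c)^k\,\mathbb E(N^\sigma)^k$.

*Optimality of the rate.* Take $\tau=0$, elemental references of energy zero, and $2n$ candidates at one interior composition with independent energies uniform on $[-2,-1]$. Under any policy, the revealed energies form an i.i.d. sequence. The minimum therefore comes after step $n$ with probability $1/2$. A competitor using a uniformly random order independently finds it within $B$ queries with probability $B/(2n)$. □

### A.3 A binary-system layout

The lower bounds share one construction. Set $\tau=0$ and use the references $(0,0)$ and $(1,0)$. Let $f(c)=c^2-c$, and call $D_x=f(c_x)-E_x$ the *depth* of a point.

Choose distinct *block* centers in $(1/4,3/4)$, and then a small $D>0$. In each block, choose distinct *slots* within $D/4$ of its center. Finally choose a small $d\in(0,D/20]$. There are three kinds of candidates, all independent.

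- A **guard** sits at a block center. It is either inactive, with energy $1$, or active, with depth uniform on $[D,2D]$.
- A **cover** sits at a slot, with depth uniform on $[d,2d]$.
- **Targets** have depth $0$ and distinct compositions within $d/2$ of a slot.

Take $D$ and then $d$ small enough that all candidates lie in $[1/4,3/4]$, candidates of different blocks have squared composition distance at least $2D$, and candidates of different slots have squared composition distance at least $2d$. A block is *open* if it has no active guard.

**Lemma 2.** *Almost surely, the only stable candidate in a block that is not open is its lowest guard. In an open block, the stable candidates are the lowest cover of each slot that has a cover, and all targets of slots that have none.*

*Proof.* We use two tests.

(i) If $D_y\le D_x+(c_y-c_x)^2$ for every candidate and reference $y$, then $x$ is stable. Indeed, the tangent to $f$ at $c_x$, lowered by $D_x$, passes through $x$ and lies on or below every point.

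(ii) If $D_x\ge0$ and some candidate $y$ has $D_y>|c_y-c_x|+4D_x$, then $x$ is unstable. By symmetry, assume $c_y\le c_x$. At $c_x$, the chord from $y$ to $(1,0)$ has height
$$f(c_x)+(1-c_x)\Big(c_x-c_y-\frac{D_y}{1-c_y}\Big)<f(c_x)-D_x.$$

The listed candidates pass (i) by the separation conditions. By (ii), an active guard makes all covers and targets in its block unstable, since $D>D/2+8d$. Likewise, a cover makes the targets of its slot unstable. Inactive guards lie above the reference chord. Each remaining guard or cover has a lower candidate at its own composition. □

### A.4 Proof of Theorem 2

**Lemma 3.** *Let $h$ be a history of Delta-Hull with queried set $S\ne C$, and let $p=\max_{x\notin S}\Pr(x\in C^\star\mid h)$. For every real $B\ge0$,*
$$\Pr(C^\star\not\subseteq S,\ N^\sigma\le B\mid h)\le4Bp.$$

*Proof.* The event is empty for $B<1$, so it suffices to treat integers $B\ge1$. All probabilities are conditional on $h$.

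For $x\notin S$, let $W_x=L_S(c_x)+\tau-E_x$. Say that $x$ *wins* if $W_x=\max_{y\notin S}W_y\ge0$. A winner exists whenever $C^\star\not\subseteq S$. Every winner is stable, by (2) with $g=W_x$. Thus each candidate wins with probability at most $p$.

Put $a=1/(2B)$ and
$$\theta=\max_{x\notin S}\big[L_S(c_x)+\tau-z_x(a)\big],$$
attained at $x_0$. Then $\Pr(W_{x_0}\ge\theta)\ge a$, while $\Pr(W_x>\theta)\le a$ for all $x\notin S$.

If $\theta\ge0$, candidate $x_0$ wins whenever $W_{x_0}\ge\theta$ and all other $W_y\le\theta$. By independence,
$$\Pr(0\le\max_yW_y\le\theta)\le p/a=2Bp.$$
The same bound is trivial if $\theta<0$.

In the remaining case, one of the first $B$ queries of $\sigma$ wins with a value above $\theta$. For a fixed set $Q\subseteq C\setminus S$ with $|Q|<B$ and a fixed $x\notin S\cup Q$, define
$$\phi(x,Q)=\Pr\big(W_x>\theta,\ W_x\ge0,\ W_x\ge W_y\text{ for all }y\notin S\cup Q\big).$$
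Independently of this event, all $y\in Q$ have $W_y\le\theta$ with probability at least $1-Ba=1/2$. When both events occur, $x$ wins. Hence $\phi(x,Q)\le2p$.

Suppose $\sigma$ is about to query $x\notin S$, having queried the set $Q$ outside $S$. The conditional probability that $x$ wins with a value above $\theta$ is at most $\phi(x,Q)$. Summing over its $B$ queries adds at most $2Bp$. □

*Upper bound.* For $0\le t<m$, let $h_t$ be the history of Delta-Hull and $p_t$ the largest membership probability among unqueried candidates. Set
$$w_t=\Pr(N^\Delta>t\mid h_t),\qquad b_t=\mathbb E\big[N^\sigma\mathbf 1\{N^\Delta>t\}\mid h_t\big].$$
Lemma 3 gives $b_t\ge\int_0^\infty(w_t-4vp_t)_+\,dv$, so $w_t^2\le8p_tb_t$. This also holds when $p_t=0$, since then $w_t=0$.

Delta-Hull eventually queries every candidate, so $\sum_t\mathbb Ep_t=\mathbb E|C^\star|\le\mathbb EN^\sigma$. Also $\sum_t\mathbb Eb_t\le m\,\mathbb EN^\sigma$. By Cauchy–Schwarz,
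$$\mathbb EN^\Delta=\sum_t\mathbb Ew_t\le\sqrt{8m}\;\mathbb EN^\sigma.$$

*Lower bound.* Use one block with $M$ guards, $M^2$ targets and no covers. Give the guards a common activation probability, chosen so that the block is open with probability $2/M$. Each target is stable with probability $2/M$, and each guard with probability at most $1/M$.

Target energies are deterministic, so querying them leaves the posterior unchanged. Delta-Hull therefore queries all targets first, and $N^\Delta\ge M^2$ whether or not the block is open. Querying the guards first gives expected recovery time at most $M+(2/M)M^2=3M$.

*Terminal utility.* Use $M\ge1200$ such blocks and budget $B=1200M^2$. Delta-Hull queries only targets, and its expected utility is $2B/M=2400M$.

Querying all guards and then the targets of open blocks has expected recovery time at most $3M^2$. Theorem 1(b) and Markov's inequality give $\Pr(N>B)\le0.32$. Some block is open with probability at least $1-e^{-2}>0.86$. Hence Quantile Margin has expected utility at least $M^2/2$. □

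### A.5 Proof of Theorem 3

Pair the slots of each block into *cells*. Each cell contains one group of covers and one group of targets, and each group occupies one of the cell's two slots. The cell is *bad* if the groups share a slot and *good* otherwise. Given its type, its arrangement is chosen uniformly from the two possibilities, independently of other cells. Identifiers do not depend on the arrangement.

Each choice of arrangements defines an instance with known compositions and independent energies. We bound a local policy's average utility over these instances, so the same bound holds on at least one of them. A cell is *touched* if one of its candidates is among the first $n$ queries. In both constructions below, at least $n$ candidates lie outside any one cell.

**Lemma 4.** *Fix a cell, the seed of a local policy, and all arrangements and energies outside the cell. The probability that the cell is touched when good is at most twice the probability that it is touched when bad.*

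*Proof.* Run the policy for $n$ steps with the cell deleted. The actual run agrees with this one until a candidate of the cell outranks the selected candidate. For a given candidate, whether this ever happens along the deleted run depends only on its own identifier, composition and law.

If a good arrangement is touched, then one of its two groups, in its assigned slot, contains such a candidate. The bad arrangement that uses this slot contains the same candidate, so it is also touched. That arrangement has probability $1/2$. □

*Part (a).* Use one block with no guards and $K$ cells, each with $M>n$ covers and $B$ targets. One uniformly chosen cell is good. Its targets are the only candidates that are certainly stable, so Delta-Hull has utility $B$.

If the good cell is made bad, the instance becomes independent of which cell was chosen. At most $n$ cells are touched, so Lemma 4 bounds the probability of touching the good cell by $2n/K$.

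A cover is stable only if, at the time it is queried, it is the lowest of the at least $M-n$ unqueried covers in its slot. The local policy's expected utility is therefore at most
$$\frac{2Bn}K+\frac n{M-n}.$$
This is at most $\varepsilon$ for large $K$ and $M$.

*Part (b).* Choose an integer $\lambda$ with $\lambda^{-1/2}+2/\lambda\le\eta$ and $2/\lambda^2\le\eta/2$. Let $R\ge2\lambda$ be any power of two, and put
$$\nu=\lambda R^2,\qquad B=\lambda\nu=\lambda^2R^2.$$
Use $R^2$ blocks. Each has $R\log_2R$ guards, each inactive with probability $2^{-1/R}$. A block is thus open with probability $1/R$. Each block has $R$ cells, and each cell has one cover and $\nu$ targets. Choose $\lambda R$ good cells uniformly, subject to their lying in distinct blocks.

**Size of the stable set.** On every instance, the expected number of stable guards and covers is at most $R^2+R^3/R=2R^2$. The number $X$ of good cells in open blocks is binomial with parameters $\lambda R$ and $1/R$. Hence
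$$\mathbb E|C^\star|\le\lambda\nu+2R^2\le(1+\eta)B.$$

**A complete-pool policy.** The compositions reveal which cells are good. In each block containing a good cell, query guards until an active one appears or none remain. Then query the targets of the good cells in open blocks.

Since $1-2^{-1/R}\ge1/(2R)$, the number $Z$ of guard queries in this procedure satisfies $\mathbb EZ\le2\lambda R^2=2B/\lambda$. Its first $B$ queries have utility at least $\min\{\nu X,B\}-Z$. As $X$ has mean $\lambda$ and variance at most $\lambda$,
$$V_B^\star\ge\nu(\lambda-\sqrt\lambda)-2B/\lambda\ge(1-\eta)B.$$

**Touched cells in open blocks.** Let $J$ count these cells. For any policy and any arrangements, we claim
$$\mathbb EJ\le4n/R.\tag{4}$$
Call a block *examined* once $R$ of its guards have been queried. Up to and including that moment, its posterior probability of being open is at most $2/R$. Queries to cells of blocks not yet examined therefore contribute at most $2n/R$ to $\mathbb EJ$.

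At most $n/R$ blocks become examined. Each has $R$ cells and, at the moment it becomes examined, is open with conditional probability at most $2/R$. These blocks contribute at most another $2n/R$, which proves (4).

**The local policy.** Mark one good cell uniformly at random. Equivalently, first choose the other $\lambda R-1$ good cells, and then choose the marked cell uniformly from the at least $R^3/2$ cells in the remaining blocks.

If the marked cell is made bad, the instance no longer depends on this last choice. By (4), the marked cell is then touched and lies in an open block with probability at most $8n/R^4$. Openness is determined outside the cell, so Lemma 4 bounds the same probability by $16n/R^4$ when the cell is good.

Crediting the policy with every stable guard and cover, its expected utility is at most
$$2R^2+\lambda R\,\nu\,\frac{16n}{R^4}=B\Big(\frac2{\lambda^2}+\frac{16\lambda^3n}{B^{3/2}}\Big).$$
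This is at most $\eta B$ when $n\le\kappa B^{3/2}$, where $\kappa=\eta/(32\lambda^3)$. □

### A.6 Proof of Proposition 1

Every policy satisfies $N^\pi\le m\mathbf 1\{C^\star\ne\varnothing\}\le mN^\sigma$. For the lower bounds, take $\tau=0$ and elemental references of energy zero, and put all candidates at composition $1/2$.

For Local-Hull Probability, let candidate $i$ have deterministic energy $-i$. At every step, all remaining candidates have score one. The policy therefore queries them in order and finishes at time $m$, whereas one query suffices.

For the two mean-margin rules, give $m-1$ candidates deterministic energy $1$. Give the last candidate energy $-2$ or $10$ with equal probability. Against either the visible hull or the hull of the other candidates' means, the margins are $1$ and $4$, respectively. Both rules thus query the uncertain candidate last. Their expected recovery time is $m/2$, while querying it first gives $1/2$. □
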